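# FEDERATED AGENT REINFORCEMENT LEARNING HAS NO NOISE FLOOR: AN EXACT RATE UNDER ARBITRARY HETEROGENEITY AND TIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FEDAGENT trains a shared agent by averaging local policy-gradient updates. Its existing guarantee assumes a global Polyak–Łojasiewicz (PL) inequality and stops at a noise floor. We remove both the assumption and the floor for softmax policies with one logit per history and action, leaving the algorithm unchanged. With sampled returns as advantages, the last iterate converges almost surely to the globally optimal value for **every** constant stepsize, number of local steps and participation level. Clients may differ arbitrarily in tasks, dynamics and rewards, and **actions may tie**, so noise and client disagreement need not vanish at the optimum. We also find the exact leading term of the average optimality gap, which is $O(\log T/T)$ and is governed by the *fraction of suboptimal actions* at each history. The proof shows that client drift is asymptotically negligible, by induction over the faces of the policy polytope.

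## 1 INTRODUCTION

Agents learn from interaction data that their users often cannot share. The paper *Federated Agent Reinforcement Learning* [FA] addresses this with FEDAGENT (Algorithm 1). Its Theorem 1 assumes $L$-smoothness, gradients bounded by $G$, variance at most $\sigma^2$, heterogeneity at most $\zeta^2$, and the PL inequality $2\mu(J^\star-J)\le\|\nabla J\|^2$. For $\eta=1/(L\tau)$ and $\delta_t=J^\star-J(\theta_t)$, it gives

$$\mathbb E\,\frac1T\sum_{t<T}\delta_t\le\frac{L\delta_0}{\mu T}+\frac1{2\mu}\left[\frac{G^2+\sigma^2}{M}+\frac{2(K-M)}{M(K-1)}\zeta^2+\frac{(\tau-1)^2}{2\tau^2}(G^2+\sigma^2)\right].\tag{1}$$

The bracket does not decrease with $T$. Moreover, the hypotheses hold only when $J$ is constant (Proposition 1). This leaves a basic question: ***does FEDAGENT reach the optimum on a reinforcement learning problem, and how fast?***

We answer it for finite problems with tabular softmax policies. The main obstacle is ties, which are typical for agents because many action sequences solve the same task. Consider two clients whose rewards for three actions are $(1,0,0)$ and $(0,1,0)$. Every mixture of the first two actions is optimal. At a proper mixture, the gradients stay noisy and the clients pull in opposite directions. In a multi-step problem, such motion can bias the averaged update at other histories. Being near the optimum therefore does not make the terms in (1) small.

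Our contributions are the following:

- **No noise floor.** We prove almost sure convergence of the last iterate to the optimal value, with no condition on the stepsize, the heterogeneity or the ties.
- **An exact rate with ties.** We identify the pathwise leading term of the average gap in (1).
- **Vanishing noise along the trajectory.** The squared stochastic gradients accumulate more slowly than every power of $T$, even when optimal policies are noisy.
- **Group-relative estimators.** Convergence at rate $O(\log T/T)$ extends to GRPO-style advantages under the three kinds of task heterogeneity studied in [FA].

---

**Algorithm 1** FEDAGENT [FA]

For $t=0,1,\dots$:

1. The server draws a uniform set $\mathcal S_t$ of $M$ of the $K$ clients.
2. Each $k\in\mathcal S_t$ starts from $\theta_t$ and takes $\tau$ steps $\theta\leftarrow\theta+\eta g_k(\theta)$, each on fresh trajectories.
3. The server sets $\theta_{t+1}$ to the mean of the $M$ results.

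---

## 2 FEDAGENT: POLICIES, OBJECTIVES AND TIES

**Agent training.** A history $h$ records the task and all states and actions so far. The histories that some client can encounter form a finite forest with at most $H$ decisions per trajectory. History $h$ has a finite action set $\mathcal A_h$, and $\pi_\theta(a\mid h)\propto e^{\theta(h,a)}$. The initial logits are arbitrary, so they may come from a pretrained model.

**Local objective.** Each client has its own task distribution, initial-state law, transitions and rewards. A trajectory yields a possibly random return $R\in[0,1]$, and $J_k$ is the expected return of client $k$. A local step draws $N$ independent on-policy trajectories and uses the estimator of [FA] with the return as advantage:

$$g_k(h,a)=\frac1N\sum_{j=1}^N R_j\,\mathbf 1\{j\text{ visits }h\}\big(\mathbf 1\{j\text{ plays }a\text{ at }h\}-\pi(a\mid h)\big).\tag{2}$$

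**Global objective and values.** Let $J=\frac1K\sum_kJ_k$ and $J^\star=\sup_\theta J(\theta)$. Let $\rho^\pi(h)$ be the product of the action probabilities on the path to $h$.

We use values that include the environment's probabilities, as in Zinkevich et al. (2007). Let $q_k^\pi(h,a)$ be client $k$'s expectation of $R\,\mathbf 1\{(h,a)\text{ is used}\}$ when the actions leading to $h$, and then $a$, are forced, and $\pi$ is followed afterwards. Set

$$q=\frac1K\sum_kq_k,\qquad v(h)=\sum_a\pi(a\mid h)q(h,a).$$

Then $q(h,a)$ is a constant plus the sum of $v$ over the children of $(h,a)$, and $J$ is the sum of $v$ over the roots.

Put $q^\star=\max_\pi q^\pi$ and $\Delta(h,a)=\max_bq^\star(h,b)-q^\star(h,a)$. Backward induction gives the performance difference identity (Kakade & Langford, 2002):

$$J^\star-J(\pi)=\sum_{h,a}\rho^\pi(h)\,\pi(a\mid h)\,\Delta(h,a).\tag{3}$$

**Ties.** The set $A_h^\star=\{a:\Delta(h,a)=0\}$ may have any positive size, and suboptimal actions may tie as well. Let $\mathcal H^\star$ consist of the histories whose preceding actions are all optimal. Define

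$$\alpha_h=1-\frac{|A_h^\star|}{|\mathcal A_h|},\qquad \alpha_+=\sum_{h\in\mathcal H^\star}\alpha_h,\qquad \alpha_-=\min_d\sum_{h:\rho^d(h)=1}\alpha_h,$$

where $d$ ranges over optimal deterministic policies. Finally, let $V_T(h)=\sum_{t<T}\rho^{\pi_{\theta_t}}(h)$.

## 3 THEORETICAL ANALYSIS ON EXACT CONVERGENCE

**Theorem 1** (Exact convergence of FEDAGENT). *In the setting of Section 2, fix any $\theta_0$, $\eta>0$, $\tau\ge1$, $N\ge1$ and $1\le M\le K$. The following hold almost surely.*

*(i) The last iterate satisfies $\delta_T\to0$.*

*(ii) The average gap satisfies*

$$\frac1T\sum_{t<T}\delta_t=\frac{1}{\eta\tau T}\left[\sum_h\alpha_h\log V_T(h)+o(\log T)\right].$$

*The bracket lies between $(\alpha_--o(1))\log T$ and $(\alpha_++o(1))\log T$.*

*(iii) With $\mathcal N(\theta)=\frac1K\sum_k\mathbb E\|g_k(\theta)\|^2$, we have $\sum_{t<T}\mathcal N(\theta_t)=O(T^\varepsilon)$ for every $\varepsilon>0$.*

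**Remark.** The stepsize used in (1) is allowed. Bounded convergence gives $\mathbb E\delta_T\to0$, so the floor also disappears in expectation. Appendix A contains the proof. We highlight five points.

1. **Convergence rate.** If $H=1$, then $\alpha_-=\alpha_+$ whatever the ties, and the leading constant is deterministic. In the example of Section 1, the average gap is asymptotic to $\log T/(3\eta\tau T)$. In general, the leading term depends on how visits are divided among tied branches. The logarithm cannot be removed when $\alpha_->0$.

2. **Partial participation.** The constants $\alpha_\pm$ do not involve $M$ or $N$. One client per round suffices.

3. **Heterogeneity.** The clients affect $\alpha_\pm$ only through the history forest and its optimal actions. The quantity $\mathcal N(\theta)$ dominates the client-averaged squared gradient, variance and gradient dissimilarity at $\theta$. By (iii), all three have time average at most $T^{-1+o(1)}$.

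4. **Local steps.** At fixed $\eta$, both bounds in (ii) scale as $1/\tau$. There is no drift penalty at leading order.

5. **Scope.** The rate is pathwise and asymptotic, and we do not bound the time before it applies. Softmax policy gradient can have exponentially long transients even for one client (Li et al., 2023). We make no claim for policies that share parameters across histories.

The preference, coverage and hardness partitions of [FA] alter only the task distributions. In that case group-relative advantages can be used as well.

**Theorem 2** (Group-relative advantages). *Suppose clients differ only in their task distributions. Let each local step draw $N\ge2$ trajectories for one sampled task. In (2), replace $R_j$ by $R_j-\bar R$, or, for binary returns, by $(R_j-\bar R)/\operatorname{std}(R)$ with $0/0=0$. Then for all $\theta_0,\eta,\tau,M$, almost surely $\delta_T\to0$ and $\frac1T\sum_{t<T}\delta_t=O(\log T/T)$.*

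The next elementary fact shows that leaving the hypotheses of (1) loses no nontrivial instance. It parallels the conflict between strong convexity and bounded gradients noted by Nguyen et al. (2018).

**Proposition 1.** *If $J$ is $L$-smooth and satisfies the PL inequality on the whole parameter space, and either $J$ or $\nabla J$ is bounded, then $J$ is constant.*

## 4 RELATED WORK

Federated optimization usually obtains vanishing error through tuned or decreasing stepsizes, control variates, or a switch of algorithm (Karimireddy et al., 2020; Hou et al., 2022; Wang et al., 2026). In federated RL, [FA] and He & Joshi (2026) reach a neighborhood of the optimum under PL. Labbi et al. (2026) give finite-time global bounds for federated softmax policy gradient, up to a heterogeneity floor. They use Markov policies and compare with the average of the clients' separate optima, so their benchmark differs from our best shared history-dependent policy.

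The closest results concern a single learner. Mei et al. (2024) prove almost sure convergence for every constant stepsize in bandits without ties, with a pathwise $O(\log T/T)$ rate and an unspecified constant. Robertson et al. (2025) allow ties and extend convergence to finite-horizon MDPs. Liu et al. (2026) treat one learner in several environments that share a strictly optimal arm. Bounds on expected bandit regret are known for small stepsizes (Baudry et al., 2025; Lattimore, 2026; Jia & Ouyang, 2026). Theorem 1 handles the bias caused by heterogeneous local training. To our knowledge, its exact rate with ties is new even for $K=\tau=1$.

Lemma 2 adapts the exploration argument of Robertson et al., and the comparison of accumulated drift with noise follows Mei et al. Building Lyapunov functions from invariant measures on boundary faces is an idea from persistence theory and the study of random walks in orthants (Fayolle et al., 1995; Garay & Hofbauer, 2003; Benaïm, 2018).

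## 5 CONCLUSION

For tabular softmax agents, plain model averaging with a constant stepsize reaches the optimal value under arbitrary heterogeneity and ties. Its asymptotic cost is determined by the fractions of suboptimal actions and the visit counts. Finite-time bounds, and group baselines under conflicting rewards, are not settled here.

## REFERENCES

- [FA] *Federated Agent Reinforcement Learning.* Manuscript.
- Baudry, Johnson, Vary, Pike-Burke, Rebeschini. Does stochastic gradient really succeed for bandits? NeurIPS, 2025.
- Benaïm. Stochastic persistence. arXiv:1806.08450, 2018.
- Fayolle, Malyshev, Menshikov. *Topics in the Constructive Theory of Countable Markov Chains.* Cambridge, 1995.
- Garay, Hofbauer. Robust permanence for ecological differential equations, minimax, and discretizations. SIAM J. Math. Anal., 2003.
- He, Joshi. FedGuide. arXiv:2609.18964, 2026.
- Hou, Thekumparampil, Fanti, Oh. FedChain. ICLR, 2022.
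- Jia, Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.
- Kakade, Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Karimireddy et al. SCAFFOLD. ICML, 2020.
- Labbi, Mangold, Tiapkin, Moulines. On global convergence rates for federated softmax policy gradient under heterogeneous environments. AISTATS, 2026.
- Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.
- Li, Wei, Chi, Chen. Softmax policy gradient methods can take exponential time to converge. Math. Program., 2023.
- Liu, Meng, Zhao, Liu, Chen. Shared actors need not share critics. arXiv:2608.26481, 2026.
- Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. NeurIPS, 2024.
- Nguyen et al. SGD and Hogwild! convergence without the bounded gradients assumption. ICML, 2018.
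- Robertson, Chu, Dai, Schuurmans, Szepesvári, Mei. REINFORCE converges to optimal policies with any learning rate. NeurIPS, 2025.
- Wang, Huang, Johansson, Pu. On federated averaging with partial participation under the ABC variance condition. arXiv:2611.14239, 2026.
- Williams. *Probability with Martingales.* Cambridge, 1991.
- Zinkevich, Johanson, Bowling, Piccione. Regret minimization in games with incomplete information. NeurIPS, 2007.

## A PROOF OF THE EXACT CONVERGENCE

We use only the following properties from Section 2.

**Assumption 1** (Finite tabular policy). *There are finitely many histories and actions, with one logit for each pair.*

**Assumption 2** (Sampled returns). *Returns lie in $[0,1]$, and local steps use (2).*

**Remark.** These imply the smoothness and boundedness hypotheses of (1) with finite constants. They do not imply PL.

### A.1 PROOF SKETCH

**(1) Relative bias.** Local training perturbs each comparison between two actions by $O(U)$, where $U$ bounds the expected movement of the policy.

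**(2) The bias averages out.** Learning at a history proceeds at a rate $w$. If $U$ were not negligible on average with weights $w$, a tilted transition kernel would have an invariant measure inside some face of the policy polytope. We exclude this face by face.

**(3) Convergence.** The total logit of the optimal actions grows linearly in $\sum w_t$. A convex potential shows that no suboptimal logit keeps pace.

**(4) The rate.** Sampling noise drives the policy close to deterministic optimal policies for long periods. Hence $\sum U_t$ grows subpolynomially, which determines the constant.

### A.2 A MORE DETAILED PROOF

Put $B=\eta\tau$. Positive constants $c,C$ may change between lines and depend on the federation and the algorithm's parameters. Unless stated otherwise, they do not depend on the current policy. A prime denotes the value after one round, and $\mathbb E_t$ conditions on everything before round $t$. When $h$ is fixed, we omit it and write $\pi_a=\pi(a\mid h)$. A set in place of an action denotes a sum.

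We use two standard facts (Williams, 1991, Chapter 12). Here $\xi_t$ is known after round $t$, and $w_t\in[0,1]$ is known before it.

- **(M1)** If $\xi_t\ge0$, then $\sum\xi_t<\infty$ almost surely on $\{\sum\mathbb E_t\xi_t<\infty\}$.
- **(M2)** If $|\xi_t|\le C$, $\sum w_t=\infty$, and $\mathbb E_t|\xi_t|\le Cw_t$ for all large $t$, then almost surely $\sum_{t<T}(\xi_t-\mathbb E_t\xi_t)=o(\sum_{t<T}w_t)$.

**A. One round.** Let $\Pi$ be the compact set of all policies. A round maps $\pi$ to $\pi'\propto\pi e^X$, where $X$ is the averaged logit increment. In this multiplicative form, the algorithm defines a Markov chain on all of $\Pi$.

A *face* $F$ consists of the policies supported within given nonempty sets $F_h\subseteq\mathcal A_h$. Its interior $F^\circ$, where the supports equal $F_h$, is preserved by the chain. On $F^\circ$ we center the logits so that $\theta(h,F_h)=0$, and set $Z(h)=\sum_{a\in F_h}e^{\theta(h,a)}\ge1$.

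Call $h$ *reachable* if $\rho(h)>0$ on $F^\circ$. Call it *active* if, in addition, $|F_h|\ge2$ and $v(h)>0$ on $F^\circ$. Logits at inactive histories never move. An ancestor $g$ of an active history is itself active whenever $|F_g|\ge2$. Define

$$w_{h,A}=\rho(h)\,\pi(A\mid h)\,\pi(A^c\mid h),\qquad U=\sum_{h,a}w_{h,\{a\}}\,q(h,a).$$

Only active histories contribute to $U$.

**Lemma 1** (Relative bias). *At every $\pi\in\Pi$,*

$$\|X\|_\infty\le B,\qquad X(h,\mathcal A_h)=0,\qquad \mathbb E|X(h,A)|\le Cw_{h,A},\qquad\mathbb E\|X\|_1\le CU.$$

*At each $h$ there are numbers $\kappa_{ab}=-\kappa_{ba}$ with*

$$\mathbb EX(h,a)=\rho(h)\sum_b\pi_a\pi_b\kappa_{ab},\qquad\big|\kappa_{ab}-B(q(h,a)-q(h,b))\big|\le CU.\tag{4}$$

*Proof.* By (2), $\|g_k\|_\infty\le1$ and $g_k(h,\mathcal A_h)=0$. At the policy that generates the samples,

$$\mathbb E|g_k(h,A)|\le2w_{h,A},\qquad \mathbb E\|g_k\|_1\le2KU,$$

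$$\mathbb Eg_k(h,a)=\rho(h)\sum_b\pi_a\pi_b\big(q_k(h,a)-q_k(h,b)\big).$$

Every local displacement $Y$ satisfies $\|Y\|_\infty\le B$. It therefore multiplies any fixed monomial in the action probabilities by $e^{O(\|Y\|_\infty)}$. The functions $w_{h,A}$, $U$ and $q_k$ are polynomials with nonnegative coefficients. This gives the first four claims, and also $\mathbb E\|Y\|_1\le CU$.

It follows that evaluating the $(a,b)$ summand at a local policy instead of $\pi$ changes its expectation by at most $C\rho\pi_a\pi_bU$. The change is antisymmetric in $a,b$. Summing over local steps and averaging over the uniformly sampled clients gives (4). ∎

On $F^\circ$, Lemma 1 gives, for $a\in F_h$,

$$\mathbb E\big|e^{-\theta'(h,a)}-e^{-\theta(h,a)}\big|\le Ce^{-\theta(h,a)}\rho(h)\pi_a=C\rho(h)/Z(h).\tag{5}$$

**B. Exploration and steering.**

**Lemma 2** (Exploration). *Start in $F^\circ$ and let $h$ be reachable. Almost surely, $\sum_t\rho_t(h)/Z_t(h)=\infty$. Also, $\sum_tw_{h,A}(\pi_t)=\infty$ whenever both $A$ and $A^c$ meet $F_h$.*

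*Proof.* Suppose inductively that $\sum_t\rho_t(h)=\infty$, as is true at the roots. If $\sum\rho_t/Z_t<\infty$, then (5) and (M1) bound all logits at $h$ from below. Centering bounds them from above. Thus $Z_t$ is bounded, a contradiction.

If $\sum w_{h,A}(\pi_t)<\infty$, then (M1) shows that $\theta_t(h,A\cap F_h)=-\theta_t(h,F_h\setminus A)$ is bounded. The largest logit in each of these two sets is then bounded below. Both sets have probability at least a random positive multiple of $1/Z_t$, and one has probability at least $1/2$. This contradicts $\sum\rho_t/Z_t=\infty$.

A reachable child through action $a$ has reach $\rho(h)\pi_a\ge w_{h,\{a\}}$, and has reach $\rho(h)$ if $|F_h|=1$. The induction continues. ∎

**Lemma 3** (Steering). *Let $d\in F$ be deterministic. Let $\mathcal E$ be the set of pairs $(h,a)$ with $\rho^d(h)=1$, $v^d(h)>0$ and $a\in F_h\setminus\{d(h)\}$. For $e=(h,a)\in\mathcal E$, put $x_e=\pi_a/\pi_{d(h)}$.*

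*(a) From every point of $F^\circ$ and for every $x$, the chain has positive probability of reaching a state where $\theta(e)\le-x$ for all $e\in\mathcal E$.*

*(b) For $p,\varepsilon>0$ there are $n$ and $p_1>0$ with the following property. From every point of $F^\circ$ with $\min_g\pi(d(g)\mid g)\ge p$, all $x_e$ are at most $\varepsilon$ after $n$ rounds with probability at least $p_1$.*

*Proof.* Fix $h$ occurring in $\mathcal E$. Call a round an *$h$-round* if all trajectories follow $d$, and the first trajectory of some sampled client visits $h$ and returns at least $r_0$. In such a round, no logit of an action chosen by $d$ decreases, and no other logit increases.

Since $v^d(h)>0$, for a small fixed $r_0>0$ an $h$-round has probability at least $c\min_g\pi(d(g)\mid g)^{HMN\tau}$. In an $h$-round, each $a\in F_h\setminus\{d(h)\}$ satisfies

$$c\pi_a\le-X(h,a)\le C\pi_a,\qquad c/Z\le e^{-\theta'(h,a)}-e^{-\theta(h,a)}\le C/Z.$$

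Over repeated $h$-rounds, the increments of these exponentials are thus comparable across $a$. While one of these logits exceeds $-x$, all of them stay bounded below, so $Z$ stays bounded. The bounds depend only on $x$ and the starting point. Each exponential then gains a fixed amount per round, so a bounded number of $h$-rounds takes all these logits to $-x$ or below. Treating the histories in turn proves (a).

For (b), each $h$-round lowers $\log x_{(h,a)}$ by at least $cp\,x_{(h,a)}$, and initially $x_e\le1/p$. The number of rounds and their probabilities are therefore uniform. ∎

**C. Motion near an optimal vertex.** Suppose that $U>0$ on $F^\circ$ and that the deterministic policy $d$ maximizes $J$ on $F$. If $\rho^d(h)=1$, then

$$q^\pi(h,a)\le v^d(h)\qquad(\pi\in F,\ a\in F_h),$$

since otherwise changing $d$ from $h$ onward would improve it. Thus $\mathcal E$ consists exactly of the deviations from $d$ at active histories with $\rho^d(h)=1$. It is nonempty, because every policy in $F$ leads to a shallowest active history.

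Put $u=\max_{e\in\mathcal E}x_e$. Every other active history lies beyond a pair in $\mathcal E$, and so has reach at most $u$. Hence $U\le Cu$ on $F^\circ$.

**Lemma 4** (Vertex submartingale). *For every $\lambda\in(0,1]$ there are $u_0,c_\lambda>0$ and a function $\Psi$ on $F^\circ$ such that $c_\lambda u^{-\lambda}\le\Psi\le u^{-\lambda}$, and*

$$\mathbb E\Psi'\ge(1+c_\lambda u)\Psi\quad\text{whenever }u\le u_0.$$

*Proof.* Let $y_e=-\log x_e$ and

$$f(y)=-\varepsilon^{-1}\log\sum_{e\in\mathcal E}e^{-\varepsilon y_e},\qquad \Psi=e^{\lambda f}.$$

Then $|\mathcal E|^{-\lambda/\varepsilon}u^{-\lambda}\le\Psi\le u^{-\lambda}$. Choose $e^*$ with $x_{e^*}=u$. The gradient of $f$ is a probability vector that gives $e^*$ weight at least $1/|\mathcal E|$.

Put $z=y'-y$ and $\ell=\langle\nabla f,z\rangle$. The second derivative of $f$ in direction $z$ is at least $-\varepsilon\|z\|_\infty^2$. Since $\|z\|_\infty\le2B$,

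$$\Psi'/\Psi\ge1+\lambda\ell+c\lambda^2\ell^2-C\varepsilon\|z\|_\infty^2,\qquad\mathbb E\|z\|_\infty^2\le Cu.\tag{6}$$

The constants here and in the next two paragraphs do not depend on $\varepsilon$.

Take $u$ small and $e=(h,a)\in\mathcal E$. We have $\rho(h)=1-O(u)$. Also $v^\pi(h)=v^d(h)+O(u)$, because every history with at least two supported actions on a trajectory contributing to $v^d(h)$ is active. With $\gamma_e=v^d(h)-q^\pi(e)\ge0$, (4) gives $\mathbb EX(e)=-B\rho\pi_a\gamma_e+O(u^2)$. Since $z_e=-X(e)-\sum_{b\ne d(h)}X(h,b)$,

$$\mathbb E\ell\ge cu\gamma_{e^*}-Cu^2.$$

The sum $\gamma_{e^*}+q^\pi(e^*)$ is bounded below by a positive constant. If $\gamma_{e^*}$ is the larger term, then $\mathbb E\ell\ge cu-Cu^2$. Otherwise some client $k$ has $q_k^\pi(e^*)\ge c$. Consider the event that $k$ is sampled, its first trajectory uses $e^*$ and returns at least $c/2$, and no other trajectory uses a pair in $\mathcal E$. For small $u$, its probability is at least a constant multiple of $u$. On this event $X(e^*)\ge c$, while $X(e)=O(u)$ for the other $e\in\mathcal E$. Hence $\ell\le-c$ there, and $\mathbb E\ell^2\ge cu$.

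In both cases, (6) gives $\mathbb E\Psi'/\Psi\ge1+c\lambda^2u-Cu^2-C\varepsilon u$. Choose $\varepsilon$ and $u_0$ small. ∎

**D. Cancelling the client drift.** Let $A$ be a nonempty proper subset of $\mathcal A_h$. Say that $(h,A)$ *separates* on $F$ if $q^\pi(h,a)>q^\pi(h,b)$ for all $\pi\in F$, $a\in A\cap F_h$ and $b\in F_h\setminus A$. The condition may hold vacuously, and it passes to subfaces.

**Lemma 5** (Drift corrector). *Suppose $(h,A)$ separates on $F$, and let $w=w_{h,A}$. For every $\varepsilon>0$ there is a continuous $\varphi:\Pi\to\mathbb R$ such that, on a neighborhood of $F$,*

$$wU\le\varepsilon w+w\varphi-\mathbb E[w'\varphi'].\tag{7}$$

*Proof.* **Step 1: a tilted kernel.** For a history $g$ and $D\subseteq\mathcal A_g$, let $m(g,D)$ be the $\pi(\cdot\mid g)$-weighted mean of $e^{X(g,\cdot)}$ over $D$. Set $m(g,D)=1$ if $\pi(D\mid g)=0$. Let $r$ be the product of $m(g,D)/m(g,\mathcal A_g)$ over the pairs $(h,A)$, $(h,A^c)$, and $(g,\{a\})$ for each step $(g,a)$ on the path to $h$. Then $c\le r\le C$ and $w'=rw$. Define

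$$Qf(\pi)=\mathbb E[r f(\pi')].$$

The kernel $Q$ preserves continuity. Indeed, if $\pi_n\to\pi$, their rounds can be coupled to have the same clients, trajectories and returns with probability tending to one. The increments then converge in probability. So does each $m(g,D)$, including when $\pi(D\mid g)=0$, because the limiting increment vanishes on $D$. Bounded convergence applies.

On $F^\circ$ we have $r=\bar w'/\bar w$ for a positive function $\bar w$. If $w>0$ on $F^\circ$, take $\bar w=w$. Otherwise take $\bar w=\rho(g)/Z(g)$, where $g$ is the last reachable history on the path to $h$, possibly $h$ itself. In this case the factors at $g$ multiply to $Z(g)/Z'(g)$, and all later factors equal one. By Lemma 2,

$$\sum_t\bar w(\pi_t)=\infty\quad\text{almost surely}.\tag{8}$$

**Step 2: duality.** Let $\mathcal C\subseteq\Pi$ be compact. Suppose every probability measure $\nu$ on $\mathcal C$ with $\nu Q=\nu$ has $\nu(U)=0$. We claim that some continuous $\varphi$ satisfies $U+Q\varphi-\varphi<\varepsilon$ on $\mathcal C$.

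Otherwise, the affine set of restrictions of $U+Q\varphi-\varphi$ to $\mathcal C$ misses the open convex set $\{f:\max_{\mathcal C}f<\varepsilon\}$. Hahn–Banach gives a nonzero signed measure $\nu$ separating them. It is bounded above on the open set, so it is positive and can be normalized. It is bounded below on the affine set, so $\nu Q=\nu$. Separation then gives $\nu(U)\ge\varepsilon$, a contradiction.

By continuity and multiplication by $w$, the claim gives (7) near $\mathcal C$. It remains to prove:

> (∗) If $(h,A)$ separates on $F$, then every $Q$-invariant probability measure on $F$ has $\nu(U)=0$.

We induct on $\sum_g|F_g|$, for all separating pairs at once. Since $Q$ preserves the interior of each face, the restriction of an invariant measure to such an interior is invariant. It therefore suffices to rule out an invariant probability measure $\nu$ on $F^\circ$ when $U>0$ there.

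**Step 3: finite weighted excursions.** Suppose such a $\nu$ exists. Choose a compact $\mathcal K\subset F^\circ$ with $\nu(\mathcal K)>0$. Let $\varsigma=\min\{t\ge1:\pi_t\in\mathcal K\}$ and

$$\mathcal G(\pi)=\mathbb E_\pi\sum_{t<\varsigma}\frac{\bar w(\pi_t)}{\bar w(\pi)}=\sum_{n\ge0}(Q\mathbf 1_{\mathcal K^c})^n1(\pi).$$

As in Kac's formula, iterating $\nu=\nu\mathbf 1_{\mathcal K}+\nu Q\mathbf 1_{\mathcal K^c}$ gives $\int_{\mathcal K}\mathcal G\,d\nu\le1$.

Start the original chain from $\nu(\cdot\mid\mathcal K)$. Since $r\ge c$, the law of every $\pi_t$ is absolutely continuous with respect to $\nu$. So almost surely $\mathcal G(\pi_t)<\infty$ whenever $\pi_t\in\mathcal K$. The identity $\mathcal G=1+Q(\mathbf 1_{\mathcal K^c}\mathcal G)$ extends this, by induction on $t$, to all times.

We obtain a contradiction by finding a set on which $\mathcal G=\infty$ and which is reached with positive probability from every point of $F^\circ$.

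**Step 4: faces with a strict preference.** Suppose that at some reachable $g$, the value $q^\pi(g,a)$ is not constant over $(\pi,a)\in F\times F_g$. Choose a deepest such $g$. Its reachable children have constant values on $F$. So each $q(g,a)$ with $a\in F_g$ is constant on $F$, and these constants are not all equal.

Let $\tilde A\subset F_g$ be the set of maximizers, $\tilde w=w_{g,\tilde A}$, and $S=\theta(g,\tilde A)$. By (4),

$$\mathbb E[S'-S]\ge\tilde w\,(c_0-C_0U).$$

The pair $(g,\tilde A)$ separates on all proper subfaces. The induction hypothesis and Step 2 give (7) for $\tilde w$ near the compact set $F\setminus F^\circ$, with $\varepsilon=c_0/(2C_0)$. Since $S$ is bounded on compact subsets of $F^\circ$, for large $s_0$ the set $\{S\ge s_0\}$ lies in that neighborhood and misses $\mathcal K$. On this set, $Y=S-C_0\tilde w\varphi$ satisfies

$$\mathbb E[Y'-Y]\ge c_0\tilde w/2,\qquad\mathbb E(Y'-Y)^2\le C\tilde w,\qquad|Y'-Y|\le C.$$

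For small $\beta>0$, the process $e^{-\beta Y_t}$ is thus a supermartingale until $S_t<s_0$. As $Y-S$ is bounded, there is $s_1$ such that from $S\ge s_1$ the chain stays in $\{S\ge s_0\}$ forever with probability at least $1/2$. By (8), $\mathcal G=\infty$ on $\{S\ge s_1\}$.

This set is accessible by Lemma 3(a), applied to a policy $d$ that leads to $g$ and has $d(g)\in\tilde A$. Here $v^d(g)>0$, since it exceeds another nonnegative value.

**Step 5: faces where everything ties.** Otherwise $J$ is constant on $F$, and separation forces $w=0$ on $F^\circ$. Thus $\bar w=\rho(g)/Z(g)$ for a reachable $g$. Choose a deterministic $d\in F$ leading to $g$. Apply Lemma 4 with $\lambda=1/\max_h|\mathcal A_h|$, and shrink $u_0$ so that $\{u\le u_0\}$ misses $\mathcal K$.

The set $\{\Psi>u_0^{-\lambda}\}$ is accessible by Lemma 3(a). Start at one of its points and suppose that $\mathcal G$ is finite there. Let $\varsigma_0\le\varsigma$ be the first time that $u>u_0$. By (8), $\varsigma_0$ is almost surely finite.

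There is an active $g_1$ with $\rho^d(g_1)=1$ such that $\rho(g_1)/Z(g_1)\le C\bar w$ before $\varsigma_0$, where $C$ may depend on the starting point. If $g$ is active, take $g_1=g$. If not, $Z(g)$ is frozen, and each factor of $\rho(g)$ is either frozen or bounded below because $u\le u_0$. Then $\bar w$ is bounded below, and any active $g_1$ with $\rho^d(g_1)=1$ works.

By (5) and the finiteness of $\mathcal G$, the variable

$$\Xi=\sup_{t\le\varsigma_0}\ \max_{a\in F_{g_1}}e^{-\theta_t(g_1,a)}\ge1$$

is integrable. Centering gives $1/u_t\le\Xi^{|F_{g_1}|}$, so $\Psi_t\le\Xi$ for $t\le\varsigma_0$. Optional stopping and dominated convergence yield $\Psi_0\le\mathbb E\Psi_{\varsigma_0}\le u_0^{-\lambda}$, a contradiction.

Hence $\mathcal G=\infty$ on this set. This proves (∗) and the lemma. ∎

**E. Convergence: proof of (i).** We now run the chain from $\theta_0$ and show that $\pi_t(A_h^\star\mid h)\to1$, by induction from the leaves. Fix $h$ with $A=A_h^\star\ne\mathcal A_h$. Put $w_t=w_{h,A}(\pi_t)$ and $W_T=\sum_{t<T}w_t$. Lemma 2 gives $W_T\to\infty$.

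Let $F$ allow only optimal actions at strict descendants of $h$, and all actions elsewhere. On $F$ we have $q^\pi(h,\cdot)=q^\star(h,\cdot)$, so $(h,A)$ separates. By the induction hypothesis, $\pi_t$ approaches $F$. Sum (7), apply (M2) to $w_{t+1}\varphi(\pi_{t+1})$, and let $\varepsilon\downarrow0$ along a sequence. This gives

$$\sum_{t<T}w_tU_t=o(W_T).\tag{9}$$

By (4), for $a\in A$ and $b\notin A$,

$$\kappa_{ab}=B\Delta(h,b)+o(1)+O(U_t).\tag{10}$$

Antisymmetry, (9), (10) and (M2) now give, for large $T$,

$$\theta_T(A)\ge cW_T.\tag{11}$$

Next we bound the suboptimal logits. Fix $\varepsilon>0$. Let $\psi$ have derivative $\dot\psi(x)=\min(1,\varepsilon x^+)$, with $\psi(0)=0$, and put $\Phi=\sum_{b\notin A}\psi(\theta(b))$. Let $\mathcal L$ be the set of $b\notin A$ with $\theta_t(b)\le1/\varepsilon+B$.

By (11), $\pi_t(\mathcal L)/\pi_t(A)\to0$. Thus eventually $\pi_t(\mathcal L)\le\min\{\pi_t(A),\pi_t(A^c)\}$, and so $\rho_t\pi_t(\mathcal L)\le2w_t$. Writing $p_b=\dot\psi(\theta_t(b))$, we have

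$$\Phi_{t+1}-\Phi_t\le\xi_t+\frac\varepsilon2\sum_{b\in\mathcal L}X(b)^2,$$

$$\xi_t=\sum_{b\notin A}p_bX(b)=X(A^c)-\sum_{b\in\mathcal L}(1-p_b)X(b).$$

For large $t$, both $\mathbb E_t|\xi_t|$ and $\mathbb E_t\sum_{\mathcal L}X(b)^2$ are at most $Cw_t$, with $C$ independent of $\varepsilon$.

In $\mathbb E_t\xi_t$, a pair of suboptimal actions $b,\tilde b$ contributes $\rho_t(p_b-p_{\tilde b})\pi_b\pi_{\tilde b}\kappa_{b\tilde b}$. If $p_b>p_{\tilde b}$, then $\tilde b\in\mathcal L$. Together with (10), this gives, for large $t$,

$$\mathbb E_t\xi_t\le\rho_t\sum_{b\notin A}p_b\pi_b\big(-c\pi_t(A)+C\pi_t(\mathcal L)\big)+Cw_tU_t\le Cw_tU_t.$$

By (9) and (M2), $\limsup\Phi_T/W_T\le C\varepsilon$. Since $\theta_T(b)\le\Phi_T+1/\varepsilon$ and $\varepsilon$ is arbitrary, $\max_{b\notin A}\theta_T(b)\le o(W_T)$. With (11), we obtain for large $T$

$$\pi_T(A^c)\le e^{-cW_T},\qquad\text{and hence}\qquad W_T=O(\log T).\tag{12}$$

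The second bound holds because $w_T\le e^{-cW_T}$ makes the increments of $e^{cW_T}$ bounded. This completes the induction, and (3) gives (i).

**F. Total noise: proof of (iii).** Since $\|g_k\|_2^2\le\|g_k\|_1$, we have $\mathcal N\le CU$. It suffices to prove

$$\sum_{t<T}U_t\le T^{o(1)}.\tag{13}$$

We may assume $U>0$ on $\Pi^\circ$. Fix $\lambda\in(0,1)$. Constants may now depend on $\lambda$ and $\theta_0$.

For an optimal deterministic $d$, apply Lemma 4 with $F=\Pi$ and put $\Gamma=(\Psi-u_0^{-\lambda})^+$. This is a submartingale on all of $\Pi^\circ$: it vanishes when $u>u_0$, and Jensen's inequality applies when $u\le u_0$. For a small $u_1>0$, we also have $\mathbb E\Gamma'\ge\Gamma+cu$ whenever $u\le u_1$.

On the other hand, $\mathbb E|1/u'-1/u|\le CU/u\le C$. Therefore $\mathbb E\Gamma_T\le(\mathbb E[1/u_T])^\lambda\le CT^\lambda$. Writing $u^d$ for the function $u$ attached to $d$, and taking one $u_1$ for all optimal $d$, we obtain

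$$\mathbb E\sum_{t<T}\sum_du_t^d\,\mathbf 1\{u_t^d\le u_1\}\le CT^\lambda.\tag{14}$$

Since $U\le Cu^d$, this controls all rounds in which some $u_t^d\le u_1$.

Let $\gamma$ be the least positive optimality gap of a deterministic policy, or $1$ if there is none. Consider any remaining round with $\delta_t\le\gamma/2$. Drawing one action independently at each history from $\pi_t$ produces a deterministic policy of mean value $J(\pi_t)$. That policy is optimal with probability at least $1/2$. So some optimal $d$ has $\prod_h\pi_t(d(h)\mid h)\ge c$.

By Lemma 3(b), with conditional probability at least $p_1$, the value $u^d$ falls to $u_1$ or below within $n$ rounds. At the first such time, $u^d\ge e^{-2B}u_1$. The expected number of these remaining rounds before $T$ is therefore at most $C$ times the left side of (14) at time $T+n$. Hence

$$\mathbb E\sum_{t<T}U_t\mathbf 1\{\delta_t\le\gamma/2\}\le CT^\lambda.$$

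Markov's inequality and Borel–Cantelli along $T=2^j$ show that this sum is almost surely $O(T^{2\lambda})$. By (i), the indicator eventually equals one. Since $\lambda$ is arbitrary, (13) follows.

**G. The exact rate: proof of (ii).** Return to $h$ and $A$ from part E. Put $n=|\mathcal A_h|$ and $\Lambda_T=\sum_{t<T}\rho_t/Z_t$. For $b\notin A$, let

$$D_T(b)=B\,\Delta(h,b)\sum_{t<T}\rho_t\pi_t(b).$$

Since $\pi_t(A)\to1$, eventually $\rho_t\pi_t(b)\le2w_t$. By (4) and (10),

$$\mathbb E_tX(b)=-\rho_t\pi_t(b)\big(B\Delta(h,b)+o(1)+O(U_t)\big).$$

Then (9), (M2) and (12) give $\max_{t\le T}|\theta_t(b)+D_t(b)|=o(\log T)$.

The increments $D_{t+1}-D_t=B\Delta(h,b)e^{\theta_t(b)}(\Lambda_{t+1}-\Lambda_t)$ are bounded. So $e^{D_{t+1}}-e^{D_t}$ is within constant factors of $e^{D_t+\theta_t(b)}(\Lambda_{t+1}-\Lambda_t)$. Summing gives

$$D_T(b)=\log\Lambda_T+o(\log T).\tag{15}$$

It remains to show that

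$$\log\Lambda_T=\tfrac1n\log V_T(h)+o(\log T).\tag{16}$$

*Upper bound.* Centering gives $1/Z=(\prod_a\pi_a)^{1/n}\le(1-\max_a\pi_a)^{1-1/n}$. For large $t$, the most likely action is optimal. Its value tends to $\max_aq^\star(h,a)$, which is positive because a suboptimal action exists. Thus $\rho_t(1-\max_a\pi_t(a))\le CU_t$ for large $t$. Hölder's inequality and (13) give

$$\Lambda_T\le V_T(h)^{1/n}\Big(O(1)+C\sum_{t<T}U_t\Big)^{1-1/n}\le V_T(h)^{1/n}\,T^{o(1)}.$$

*Lower bound.* For $\varepsilon>0$, the series $\sum_t(\Lambda_{t+1}-\Lambda_t)/\Lambda_{t+1}^{1+\varepsilon}$ converges. By (5) and (M1), so does $\sum_t|e^{-\theta_{t+1}(a)}-e^{-\theta_t(a)}|/\Lambda_{t+1}^{1+\varepsilon}$ for each $a$. Hence $\max_{t\le T,\,a}e^{-\theta_t(a)}=O(\Lambda_T^{1+\varepsilon})$. Centering gives $Z_t\le n\max_ae^{-(n-1)\theta_t(a)}$, so

$$V_T(h)=\sum_{t<T}Z_t(\Lambda_{t+1}-\Lambda_t)=O\big(\Lambda_T^{1+(n-1)(1+\varepsilon)}\big).$$

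Letting $\varepsilon\downarrow0$ and using $\Lambda_T\le T$ proves (16).

There are $n\alpha_h$ suboptimal actions at $h$. Summing (15) over these actions and over $h$, and using (3) and (16), gives the formula in (ii).

Finally, $0<V_1(h)\le V_T(h)\le T$. If $h\notin\mathcal H^\star$, its path contains a suboptimal action, so $V_T(h)=O(\log T)$ by (15). This gives the bound with $\alpha_+$.

For the lower bound, fix a large $T$ and construct $d$ from the roots. At each history, choose an optimal action maximizing $\sum_{t<T}\rho_t(h)\pi_t(a\mid h)$. Suboptimal actions contribute only $O(\log T)$ to $V_T(h)$. Induction on depth therefore gives $V_T(h)\ge cT$ whenever $\rho^d(h)=1$. This gives the bound with $\alpha_-$ and completes the proof of Theorem 1. ∎

## B PROOFS OF THE REMAINING RESULTS

*Proof of Theorem 2.* Both advantages are bounded. Hence $X$ is bounded, sums to zero at each history, and satisfies $\mathbb E|X(h,A)|\le Cw_{h,A}$. Lemma 2 on $\Pi^\circ$ uses nothing else. Below, $B$ denotes the new bound on $\|X\|_\infty$.

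Condition on the task and the other $N-1$ trajectories. The advantage of trajectory $j$ is then affine in $R_j$, with slope in a fixed interval $[c,C]$. For centered returns, the slope is $1-1/N$. For binary returns, the advantage is nonnegative at $R_j=1$ and nonpositive at $R_j=0$. These two values are not both zero, and only finitely many values are possible.

The score has mean zero, so the intercept contributes nothing. Thus $\mathbb Eg_k(h,a)$ is the expression in Lemma 1 times a factor in $[c,C]$ that does not depend on $a$. Consequently, the identity in (4) holds with bounded antisymmetric $\kappa$.

Because environments are shared, $q_k(h,\cdot)=\omega_kq(h,\cdot)$. Here the weights $\omega_k\ge0$ depend only on the task of $h$ and average to one. Under the induction hypothesis of part E, $q(h,\cdot)\to q^\star(h,\cdot)$ uniformly over all possible local policies, since their action probabilities are within constant factors of the server's. Therefore $\kappa_{ab}\ge c$ eventually, for optimal $a$ and suboptimal $b$.

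The derivation of (11) and (12) now applies with every $U_t$ term deleted, so (9) is not needed. By (3), $\delta_T\to0$, and history $h$ contributes $O(W_T)=O(\log T)$ to $\sum_{t<T}\delta_t$. ∎

*Proof of Proposition 1.* The gap $\delta=J^\star-J$ is bounded, either directly or because PL gives $\delta\le G^2/(2\mu)$. For $\theta^+=\theta-\nabla J(\theta)/L$, smoothness and PL give

$$\delta(\theta^+)\ge\delta(\theta)+\frac{\|\nabla J(\theta)\|^2}{2L}\ge\Big(1+\frac\mu L\Big)\delta(\theta).$$

Taking suprema over $\theta$ forces $\sup\delta=0$. ∎
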